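# The Cost of Splitting Common Randomness in Distributed Channel Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob observe uniform binary strings that differ in each position independently with probability $p$. Each sends one message to Charles, who must synthesize the output of a fixed channel, with distinct rows, whose input is the modulo-two sum. The coset codes of Atif, Padakandla and Pradhan for this task split the common randomness into two independent parts, one for each encoder. We prove that every code that does so needs sum rate $\Omega(p\ln(1/p))$ as $p\to0$, whatever its structure and however much randomness it has. It therefore saves at most a channel-dependent constant factor over lossless Körner–Marton coding. For channels with full support, we also determine what unsplit randomness of rate $C\in[p,1]$ achieves: the least rate of each encoder is $\kappa p\ln(1/C)+O(p)$, for an explicit $\kappa\in(0,1)$. For these channels, splitting unlimited randomness thus costs a factor of order $\ln(1/p)$. Their least total of communication and randomness is $2\kappa p\ln(1/p)+O(p)$, whereas split codes need at least $(2\sqrt\kappa-o(1))\,p\ln(1/p)$.

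## I. Introduction

Common randomness reduces the communication needed to generate correlated samples at separate terminals. In a network, its value depends both on its rate and on who can see it. This article quantifies both effects for two encoders with strongly correlated binary sources.

We study the setting of Atif, Padakandla and Pradhan [1]. Alice and Bob observe $X_1^n$ and $X_2^n$ and send messages at rates $R_1$ and $R_2$. Charles must produce $Y^n$ so that the triple is nearly IID with a target PMF. All three parties share randomness at rate $C$. The inner bound of [1] uses coset codes, and its example takes $Y$ to be a noisy version of $X_1\oplus X_2$. Although the model gives every party all of the randomness, the scheme gives one part to Alice and an independent part to Bob. How much could better codes gain under this arrangement, and how much does the arrangement itself lose?

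We answer both questions, up to constant factors, for that example as $p=\mathbb P(X_1\ne X_2)$ tends to zero with the noise fixed. Any code that splits its randomness needs sum rate of order $p\ln(1/p)$ (Theorem 1). This is already the cost of computing the sum losslessly [4]. Without splitting, the optimal rates are $\kappa p\ln(1/C)+O(p)$ for $p\le C\le 1$ (Theorem 2), and they fall to order $p$ when $C$ is constant. Theorem 2 also gives the leading term of $\min(R_1+R_2+C)$, the quantity on which [1] compares schemes. Split codes cannot attain that term (Theorem 3).

Channel synthesis goes back to Wyner [5], and Cuff [6] characterized the point-to-point tradeoff. For two encoders with pairwise shared randomness, inner and outer bounds are given in [2] and by Kurri, Ramachandran, Pillai and Prabhakaran [3]. Recent coset-code protocols for the quantum problem also use pairwise randomness [7]. The closest result to ours is in [3]. It gives an example with independent sources in which randomness shared between the encoders lowers the sum rate from three bits to two. The converse there relies on the independence of the sources. For the example of [1] with unlimited pairwise randomness, the general outer bounds of [2], [3] give only order $p$ (see Example 1). A related distinction is that between private and public coins in simultaneous message passing [8], [9].

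Two difficulties arise. The first is that Theorem 1 must cover arbitrary block codes with unlimited pairwise randomness. We run each encoder several times, as Babai and Kimmel [8] do, and choose the number of runs by a chain-rule argument familiar from correlation rounding [10]. Together with Maurey's sampling method [11], this gives two approximations of Charles's posterior. One uses only Alice's randomness and a short description, and the other uses only Bob's randomness and a short description. They are close to each other but nearly independent, which prevents them from correlating with an IID output.

The second difficulty concerns achievability. Parities of random blocks are a standard sketch for Hamming distance [13], but they miss differences in pairs, so their errors are not IID. We use a random permutation, as in [14], to reduce synthesis to matching the law of the joint type. The decoder then corrects the fluctuations of that type.

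## II. Preliminaries and Problem Statement

Rates are in nats. We write $h$ for binary entropy, $d(\cdot\|\cdot)$ for binary divergence and $\|\cdot\|_{\rm TV}$ for total variation. Throughout, $X_1$ is a uniform bit, $Z\sim\mathrm{Ber}(p)$ is independent of $X_1$, $0<p\le1/2$, and $X_2=X_1\oplus Z$. Thus $Z$ is also independent of $X_2$. A target $p_{X_1X_2Y}$ has this source marginal and a finite output alphabet.

**Definition 1.** In an $(n,R_1,R_2,C)$ *code*, all parties see a variable $\mu$ that is uniform on at most $e^{nC}$ values and independent of the sources. Encoder $j$ maps $(X_j^n,\mu)$ to a message $M_j$ with at most $e^{nR_j}$ values. Charles maps $(M_1,M_2,\mu)$ to $Y^n$. All maps may be privately randomized.

In an *assisted code*, encoder $j$ and Charles also share a variable $\mu_j$, uniform on a finite set of any size. The variables $\mu,\mu_1,\mu_2$ and the source pair are mutually independent. A *split code* is an assisted code with constant $\mu$. Its randomness rates are $C_j=H(\mu_j)/n$.

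Rates are *achievable* by a class of codes if, for every $\epsilon>0$ and all large $n$, some code in the class exceeds them by at most $\epsilon$ and satisfies $\|p_{X_1^nX_2^nY^n}-p^n_{X_1X_2Y}\|_{\rm TV}\le\epsilon$.

The unassisted model is that of [1]. The codes constructed in [1, Sec. IV] are split codes, and so are their versions on blocks of any number of source letters.

Let $P_z$ be the target law of $Y$ given $Z=z$, and put
$$\Delta=\|P_0-P_1\|_{\rm TV}.$$
We call the target a *noisy sum* if $(X_1,X_2)-Z-Y$ is a Markov chain and $P_0,P_1$ are distinct and have full support. In that case let
$$\kappa=1-\min_y\frac{P_1(y)}{P_0(y)}\in(0,1).$$
Implied constants depend only on $P_0$ and $P_1$.

We use the Körner–Marton theorem [4] in the following form. Suppose the modulo-two sum of two strings is IID $\mathrm{Ber}(\lambda)$. At every rate above $h(\lambda)$, there are linear maps such that the sum of the two images determines the sum of the strings with vanishing error probability. In particular, $(h(p),h(p),0)$ is achievable for every noisy sum.

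## III. Split and Unsplit Common Randomness

### A. Vectors That Are Close and Nearly Independent

The main converse rests on the following lemma. Its case $U=V$ is essentially the bias bound of Russo and Zou [12]. For $\tau\in[0,1]$ and $x\in\mathbb R^n$, let
$$\rho(x)=\sum_i\max\{(1-\tau)x_i,\,-\tau x_i\}.$$
This function is nonnegative and subadditive, and $\rho(x)+\rho(-x)=\|x\|_1$.

**Lemma 1.** Let $T,U,V\in\mathbb R^n$ and $\Theta$ be jointly distributed and finite-valued. Suppose that $T$ has independent zero-mean coordinates in $[-\tau,1-\tau]$ and is independent of $\Theta$. Then
$$\mathbb E\langle U,T\rangle\le\mathbb E\rho(U-V)+\sqrt{\tfrac12\,\mathbb E\|V\|_2^2\;I(U;V|\Theta)}.$$

*Proof.* See Appendix A. ∎

### B. Main Results

**Theorem 1.** Let the target be arbitrary, and suppose that $L=\ln\frac1{C+p}\ge1$. If $(R_1,R_2,C)$ is achievable by assisted codes, then
$$R_1+R_2\ge p\,(\Delta L-12\ln L-28).\tag{1}$$
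In particular, for fixed $\Delta>0$ and $p\to0$, split codes need $R_1+R_2\ge(\Delta-o(1))\,p\ln(1/p)$, regardless of $C_1$ and $C_2$.

**Theorem 2.** Let the target be a noisy sum, and consider unassisted codes.

(a) Every achievable triple satisfies $\min(R_1,R_2)\ge\kappa p\ln\frac1{C+p}-O(p)$.

(b) If $p\le C\le1$, then $R_1=R_2=\kappa p\ln\frac1C+O(p)$ is achievable.

Both error terms are uniform in $p$ and $C$. Consequently,
$$\min(R_1+R_2+C)=2\kappa p\ln(1/p)+O(p).$$

**Theorem 3.** Let the target be a noisy sum with $P_0,P_1$ fixed. As $p\to0$, rates achievable by split codes satisfy
$$R_1+R_2+C_1+C_2\ge(2\sqrt\kappa-o(1))\,p\ln(1/p).$$

Theorem 3 includes codes with no shared randomness. Since $\sqrt\kappa>\kappa$, such codes cannot attain the bound in Theorem 2(a).

The constants in (1) are absolute, and $\Delta$ is convex in the target. Hence (1), with $C=0$, also bounds the average sum rate of any collection of split codes whose targets average to the given one. Time sharing among such codes does not escape the bound, even if the schedule is hidden at no charge.

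**Example 1.** As in [1, Example 1], let $Y$ be the output of a binary symmetric channel with input $Z$ and fixed crossover probability $q\in(0,1/2)$. Then $\Delta=1-2q$ and $\kappa=(1-2q)/(1-q)$. As $p\to0$ we obtain the following.

| | Split codes | Unassisted codes |
|---|---|---|
| Least sum rate, unlimited randomness | between $(1-2q-o(1))\,h(p)$ and $2h(p)$ | $\Theta(p)$ |
| Least sum rate plus randomness rate | at least $(2\sqrt\kappa-o(1))\,h(p)$ | $(2\kappa+o(1))\,h(p)$ |

The lower bound in the entry $\Theta(p)$ is $R_j\ge I(Z;Y)$, which follows from (8) below.

For comparison, the outer bounds [2, Thm. 2] and [3, Thm. 2] contain points with $R_1,R_2=O(p)$ when pairwise randomness is unlimited. Take the auxiliary variables to be $U_j=X_j\oplus S\oplus N_j$ and the output to be $U_1\oplus U_2$. Here $S$ is a uniform bit hidden from the decoder, and $N_1,N_2$ are IID with $N_1\oplus N_2\sim\mathrm{Ber}(q)$. Each information term in the communication constraints is then at most $I(Z;Y)$ or $I(Z;Z\oplus N_1)$, and both are $O(p)$.

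Our results concern small $p$ and give no numerical improvement at the point $p=q=0.1$ evaluated in [1]. We do not determine the leading constants for split codes.

## IV. Proof of Theorem 1

Write $R=R_1+R_2$. We may assume that $R<pL$ and that the right side of (1) is positive, which forces $L>80$. Fix a code with error $\epsilon$ and absorb its excess rates into $R_1,R_2,C$. The final inequality is continuous in these rates. Set
$$N=e^L/L^{12},\qquad k=\lceil L^3\rceil.$$

**Step 1: Reduction to one correlation.** By a maximal coupling, Charles can modify his output with probability at most $\epsilon$ so that its law is exactly $p_Y^n$. Assume he does. Let
$$\mathcal E=\{y:P_1(y)>P_0(y)\},\qquad\tau=p_Y(\mathcal E),\qquad T_i=\mathbb 1\{Y_i\in\mathcal E\}-\tau.$$
The $T_i$ are IID with mean zero. Under the target, $Z_iT_i$ has mean $p(1-p)\Delta$.

Put $A=(\mu,\mu_1,M_1)$ and $B=(\mu_2,M_2)$. Charles sees $\Gamma=(A,B)$, and his posterior mean is $\nu=\mathbb E[Z^n|\Gamma]$. Since $Z^n-\Gamma-T$ is a Markov chain,
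$$\mathbb E\langle\nu,T\rangle=\mathbb E\langle Z^n,T\rangle\ge n\big(p(1-p)\Delta-2\epsilon\big).\tag{2}$$

**Step 2: Replacing one encoder by replicas.** Run Bob's encoder $k$ more times on the same $(X_2^n,\mu)$, each time with a fresh copy of $\mu_2$ and fresh private randomness. We call the fresh copy of $\mu_2$ a *seed*. Let $B_1,\dots,B_k$ be the resulting seed–message pairs, and write $B^l=(B_1,\dots,B_l)$.

**Proposition 1.** There are $l<k$ and a function $u=u(A,B^l)\in[0,Np]^n$, with $\mathbb Eu_i\le p$ for every $i$, such that $a=\mathbb E[u|\Gamma]$ satisfies
$$\mathbb E\|\nu-a\|_1\le\frac{nR_1}{\ln N-1}+\frac{2np}L.$$

*Proof.* See Appendix B. ∎

Exchanging the encoders gives a vector $v$, which is a function of $(\mu,\mu_2,M_2)$ and fewer than $k$ replicas of Alice. Its conditional mean $b=\mathbb E[v|\Gamma]$ satisfies the same bound with $R_2$ in place of $R_1$.

**Step 3: Sampling the two approximations.** Let $x_{-1}=0$ and $x_s=2^sp$ for $0\le s\le\lceil\log_2N\rceil$. There are at most $2L$ such indices $s$. Define
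$$\chi_s(x)=\min(x,x_s)-\min(x,x_{s-1}),$$
and apply $\chi_s$ to vectors coordinatewise. These functions are nondecreasing, and $\sum_s\chi_s(x)=x$ on $[0,Np]$.

Fix $s$ and put $t_s=\lceil NL^4/2^s\rceil$. Given $\Gamma$, draw $t_s$ independent copies of $B^l$ from its conditional law, and let $\bar u$ be the average of the corresponding values of $u$. Form $\bar v$ in the same way. Given $\Gamma$, all these draws are independent of one another and of $T$. Set
$$U_s=\chi_s(\bar u),\qquad V_s=\chi_s(\bar v).$$

**Proposition 2.** Both $\mathbb E\|U_s-\chi_s(a)\|_1$ and $\mathbb E\|V_s-\chi_s(b)\|_1$ are at most $3np/L^2$. Moreover, $\mathbb E\|V_s\|_2^2\le2^sp^2n$.

*Proof.* See Appendix B. ∎

**Step 4: Using the independence of $\mu_1$ and $\mu_2$.** Let $\Theta$ collect all seeds in the draws for layer $s$. The seeds of the original replicas are independent of $\Gamma$. Hence, given $(\Gamma,T)$, the seeds of the draws are independent and have their prior laws. So $\Theta$ is independent of $(\Gamma,T)$, and $I(\mu_1;\mu_2|\Theta)=0$.

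The vector $U_s$ is a function of $(\Theta,\mu_1,J_1)$, where $J_1$ consists of $\mu$, $M_1$ and at most $t_s(k-1)$ replica messages of Bob. Likewise, $V_s$ is a function of $(\Theta,\mu_2,J_2)$. Therefore
$$I(U_s;V_s|\Theta)\le H(J_1)+H(J_2)\le n(2C+t_skR).\tag{3}$$
We have $2^s\le2N$, $2^st_s\le3NL^4$, $k\le2L^3$ and $R\le pL$. It follows that
$$2^s(2C+t_skR)\le6L^8N(C+p)=6L^{-4}.$$
By (3) and Proposition 2, the square root in Lemma 1 is at most $2np/L^2$. Apply that lemma to $U_s,V_s$, and use Proposition 2 three times to replace them by $\chi_s(a),\chi_s(b)$. This gives
$$\mathbb E\langle\chi_s(a),T\rangle\le\mathbb E\rho\big(\chi_s(a)-\chi_s(b)\big)+\frac{11np}{L^2}.\tag{4}$$

**Step 5: The rate constraint.** For each $i$, the differences $\chi_s(a_i)-\chi_s(b_i)$ have a common sign and sum to $a_i-b_i$. Summing (4) over $s$ therefore yields
$$\mathbb E\langle a,T\rangle\le\mathbb E\rho(a-b)+22np/L.$$
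Also $\langle\nu-a,T\rangle\le\rho(\nu-a)$, and
$$\rho(\nu-a)+\rho(a-b)\le\rho(\nu-a)+\rho(a-\nu)+\rho(\nu-b)\le\|\nu-a\|_1+\|\nu-b\|_1.$$
Combine these inequalities with (2), Proposition 1 and $p\le1/L$ to obtain
$$\Delta p-2\epsilon\le\frac{R}{L-12\ln L-1}+\frac{27p}L.$$
Letting $\epsilon\to0$ and rearranging proves (1). ∎

## V. Proof of Theorem 2

### A. Parity Encoders

We first synthesize a binary channel that flags nearly all differences, together with a small fraction of the other positions.

**Proposition 3.** Let $m\ge1$ be an integer with $\lambda=mp\le10^{-3}$. There are $\alpha\in[0,101\lambda]$ and $\beta\in[0,\lambda]$, both zero if $m=1$, such that the channel
$$\mathbb P(F=0|Z=1)=\alpha,\qquad\mathbb P(F=1|Z=0)=\beta$$
can be synthesized at $R_1=R_2=p\ln(e/\lambda)$ with unlimited three-party randomness. The output depends on the sources only through $Z^n$.

*Proof.* See Appendix B. ∎

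### B. Decoder Mapping

Let $\lambda\le\lambda_0$, where $\lambda_0\le10^{-3}$ is a small constant depending on $P_0,P_1$. Then
$$\theta=\frac{\kappa+\lambda}{1-\alpha}=\kappa+O(\lambda)\le1.$$
Using common randomness, the parties keep each position independently with probability $\theta$. They apply Proposition 3 to the kept positions, and Charles sets $F=0$ elsewhere. If the number kept is atypical, an event of vanishing probability, nothing is sent and $F^n=0$. This synthesizes the channel $\mathbb P(F=1|Z=z)=\theta_z$, where $\theta_1=\kappa+\lambda$ and $\theta_0=\theta\beta\le\lambda$. Each encoder uses rate
$$\theta p\ln(e/\lambda)=\kappa p\ln(1/\lambda)+O(p).\tag{5}$$

Charles now passes $F^n$ through the memoryless channel with rows
$$\Phi_0=\frac{\theta_1P_0-\theta_0P_1}{\theta_1-\theta_0},\qquad\Phi_1=\frac{(1-\theta_0)P_1-(1-\theta_1)P_0}{\theta_1-\theta_0}.$$
Both rows sum to one. For small $\lambda_0$ we have $\Phi_0\ge P_0/2$. We also have $\Phi_1\ge0$, because $P_1\ge(1-\kappa)P_0$ and $(1-\theta_0)(1-\kappa)\ge1-\theta_1$. Since $(1-\theta_z)\Phi_0+\theta_z\Phi_1=P_z$, the target is synthesized.

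For this single-letter law, with $c_1=\ln(2/\min_yP_0(y))$,
$$I(F;Y|Z)\le p\ln2+\theta_0D(\Phi_1\|\Phi_0)\le p\ln2+c_1\beta.\tag{6}$$

### C. Rate Constraints

We reduce the common randomness by soft covering [6]. Let $\Omega$ contain all randomness used to produce $F^n$, so that $F^n$ is a function of $(Z^n,\Omega)$. Suppose that $I(F;Y|Z)<\gamma<C$. Replace $\Omega$ by a uniform choice among $M=\lfloor e^{nC}\rfloor$ independent samples of it.

Call $(z^n,\omega,y^n)$ *heavy* if $\mathbb P(y^n|z^n,\omega)>e^{n\gamma}p^n_{Y|Z}(y^n|z^n)$. This is the event
$$\sum_i\ln\frac{\Phi_{F_i}(Y_i)}{P_{Z_i}(Y_i)}>n\gamma.$$
Its probability vanishes by the law of large numbers, since $(Z^n,F^n,Y^n)$ is asymptotically IID in total variation.

For fixed $(z^n,y^n)$, the sample average of the non-heavy part of $\mathbb P(y^n|z^n,\omega)$ has variance at most $e^{n\gamma}p^n_{Y|Z}(y^n|z^n)\,\mathbb P(y^n|z^n)/M$. By Cauchy–Schwarz, the expected total variation caused by the replacement is at most
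$$\mathbb P(\text{heavy})+\tfrac12\sqrt{e^{n\gamma}/M}\longrightarrow0.\tag{7}$$
So some choice of samples gives a code with randomness rate $C$.

If $p>\lambda_0$, part (b) follows from $h(p)=O(p)$. Otherwise take
$$c_2=\min\{\lambda_0,1/(4c_1)\},\qquad m=\max\{1,\lfloor c_2C/p\rfloor\}.$$
Then $c_2C/2\le\lambda\le\lambda_0$ and $c_1\beta\le C/4$. Since $p\le C$, the right side of (6) is less than $C$. Now (5) and (7) prove part (b).

### D. Converse

We begin with the single-letterization of [6]. Let $V=(\mu,M_1,X_2^n)$. Then $Z^n-V-Y^n$ is a Markov chain, $I(V;Z^n)\le nR_1$, and
$$I(V;Z^nY^n)\le n(R_1+C)+I(X_2^n;Z^nY^n).$$
Let $J$ be a uniform position, and write $W=(V,J)$, $Z=Z_J$, $Y=Y_J$. By continuity of entropy, both $I(X_2^n;Z^nY^n)/n$ and $H(ZY)-H(Z^nY^n)/n$ vanish with $\epsilon$. Hence $Z-W-Y$ is a Markov chain and, up to terms that vanish with $\epsilon$,
$$I(W;Z)\le R_1,\qquad I(W;ZY)\le R_1+C.\tag{8}$$
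The coefficients below are continuous in the law of $(Z,Y)$, so we evaluate them at the target.

Let $y_*$ minimize $P_1/P_0$, and put $\bar y=p_Y(y_*)=(1-\kappa p)P_0(y_*)$. Define
$$t=1-\mathbb P(Y=y_*|W)/\bar y.$$
Direct calculation and Pinsker's inequality give
$$t\le1,\qquad\mathbb Et=0,\qquad\mathbb E[t|Z=1]\ge\kappa(1-p),\qquad2\bar y^2\,\mathbb Et^2\le I(W;Y).\tag{9}$$

Put $N=2\bar y^2/(C+p)$. If $N\le1$, part (a) is trivial. Otherwise $N^t\le1+t\ln N+Nt^2$ for all $t\le1$. For $t\ge0$ this follows from the exponential series, and for $t<0$ it follows from $e^x\le1+x+x^2/2$. The Donsker–Varadhan inequality and (9) now give
$$\frac{I(W;Z)}p\ge D(p_{W|Z=1}\|p_W)\ge\mathbb E[t|Z=1]\ln N-\ln\mathbb EN^t\ge\kappa(1-p)\ln N-\frac{I(W;Y)}{C+p}.$$
The Markov chain implies $I(W;Z)+I(W;Y)=I(W;ZY)+I(Z;Y)$. With $\zeta=p/(C+p)\le1$, we conclude from (8) that
$$\kappa p(1-p)\ln N\le(1-\zeta)R_1+\zeta\big(R_1+C+I(Z;Y)\big)\le R_1+p+pD(P_1\|P_0).$$
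Since $p^2\ln N=O(p)$, this proves part (a) for $R_1$. The same argument applies to $R_2$.

The formula for $\min(R_1+R_2+C)$ follows from part (b) at $C=p$, together with part (a) and the bound $C-2\kappa p\ln(1+C/p)\ge-O(p)$. ∎

## VI. Proof of Theorem 3

Let $\ell=\ln(1/p)$. We may assume that $R_1+R_2+C_1+C_2\le2p\ell$. For each $p$, take $\epsilon$ so small that every error term it causes is $o(p)$. Put $A=(\mu_1,M_1)$ and $B=(\mu_2,M_2)$.

**Step 1: Single-letterization.** We use the conditioning familiar from information complexity [16]. Let $J$ be a uniform position and let $Q=(J,X_1^{<J},X_2^{>J})$. Write $X_1,X_2,Y$ for the letters at position $J$.

The variable $Q$ is independent of $(X_1,X_2)$. Given $Q$, the remaining strings $X_1^{>J}$ and $X_2^{<J}$ are independent of each other and of $(X_1,X_2)$. So, given $Q$ and $(X_1,X_2)=(x_1,x_2)$, the pair $(A,B)$ has a product law $f_{x_1}\otimes g_{x_2}$, whose factors depend on $Q$. The chain rule, applied in the two opposite orders, gives
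$$R_1\ge\tfrac1nI(A;X_1^n|X_2^n)=I(A;X_1|X_2Q),\qquad R_2\ge I(B;X_2|X_1Q).\tag{10}$$

**Step 2: A rare event that detects differences.** Define $t$ as in Section V-D, now with $W=(A,B,J)$. Since $H(A,B)=O(np\ell)$ and $Y^n$ is nearly IID, we have $I(W;Y)=O(p\ell)$. By Pinsker's and Markov's inequalities, the event $\mathcal F=\{t>1/\ell\}$ has probability $O(p\ell^3)$.

The law of $(Q,X_1,X_2,Y)$ is within $\epsilon$ of $p_Q\,p_{X_1X_2Y}$. Write $\bar x=x\oplus1$. Outside a set of values of $Q$ of probability $o(1)$, we therefore have $\mathbb E[t|Q,X_1=x,X_2=\bar x]\ge\kappa-o(1)$ for both $x$. Now use $t\le\mathbb 1_{\mathcal F}+1/\ell$, and apply Markov's inequality once more. Outside a set of probability $o(1)$, for both $x$,
$$(f_x\otimes g_{\bar x})(\mathcal F)\ge\kappa-o(1),\qquad(f_x\otimes g_x)(\mathcal F)\le p\ell^4.\tag{11}$$

**Step 3: The cost to each encoder.** Fix a value of $Q$ satisfying (11), and define
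$$\mathcal A_x=\{a:f_{\bar x}(a)\le p\ell^5f_x(a)\},\qquad\mathcal B_x=\{b:g_{\bar x}(b)\le p\ell^5g_x(b)\}.$$
Then
$$(f_x\otimes g_{\bar x})(\mathcal F,\ A\notin\mathcal A_x)\le\frac{(f_{\bar x}\otimes g_{\bar x})(\mathcal F)}{p\ell^5}\le\frac1\ell.$$
The same bound holds with $B\notin\mathcal B_{\bar x}$ in place of $A\notin\mathcal A_x$. Thus $f_x(\mathcal A_x)\,g_{\bar x}(\mathcal B_{\bar x})\ge\kappa-o(1)$, and so
$$f_x(\mathcal A_x)+g_{\bar x}(\mathcal B_{\bar x})\ge2\sqrt\kappa-o(1).\tag{12}$$

Given $X_2=\bar x$, the law of $A$ is $(1-p)f_{\bar x}+pf_x$. It gives $\mathcal A_x$ mass at most $2p\ell^5$. By data processing, at this value of $Q$,
$$I(A;X_1|X_2)\ge\frac p2\sum_xD\big(f_x\,\|\,(1-p)f_{\bar x}+pf_x\big)\ge\frac p2\sum_x\Big(f_x(\mathcal A_x)\ln\frac1{2p\ell^5}-\ln2\Big).$$
Add the corresponding bound for $B$, use (12), and average over $Q$. The theorem follows from (10). ∎

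## Appendix A: Proof of Lemmas

### A. Proof of Lemma 1

Given $(U,\Theta)$, draw $V'$ from the conditional law of $V$, independently of $T$. Then
$$\mathbb E\langle U-V',T\rangle\le\mathbb E\rho(U-V')=\mathbb E\rho(U-V).$$
Since $\Theta$ is independent of $T$,
$$I(V';T)\le I(V';T|\Theta)\le I(V';U|\Theta)=I(V;U|\Theta).$$
Hoeffding's lemma gives $\ln\mathbb Ee^{r\langle v,T\rangle}\le r^2\|v\|_2^2/8$ for every fixed $v$ and $r>0$. Apply the Donsker–Varadhan inequality given $V'=v$, and average over $v$. This yields
$$\mathbb E\langle V',T\rangle\le I(V';T)/r+r\,\mathbb E\|V\|_2^2/8.$$
Optimizing over $r$ completes the proof. ∎

### B. A Conditional Limit Lemma

The next lemma is a standard conditional central limit theorem; see [15]. We include the short proof.

**Lemma 2.** Let $(S_j,D_j)\in\mathbb Z\times\mathbb R^2$ be IID with finite support. Suppose that $S_1$ takes both values $0$ and $1$ with positive probability, $\mathbb ED_1=0$, and $\mathrm{Cov}(D_1,S_1)=0$. Let $w=w(b)$ be integers with $w-b\,\mathbb ES_1=O(\sqrt b)$. Given $\sum_{j\le b}S_j=w$, the vector $b^{-1/2}\sum_{j\le b}D_j$ converges in law to $\mathcal N(0,\mathrm{Cov}\,D_1)$.

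*Proof.* Let $\psi(s,t)=\mathbb E\exp(is(S_1-\mathbb ES_1)+it\cdot D_1)$. Fourier inversion gives
$$\sqrt b\;\mathbb E\Big[e^{it\cdot\sum D_j/\sqrt b};\ \textstyle\sum S_j=w\Big]=\displaystyle\frac1{2\pi}\int_{|s|\le\pi\sqrt b}e^{-is(w-b\mathbb ES_1)/\sqrt b}\,\psi\Big(\frac s{\sqrt b},\frac t{\sqrt b}\Big)^b\,ds.$$
Two atoms with $S_1=0$ and $S_1=1$ show that $|\psi(s,t)|^2\le1-c\sin^2((s+t\cdot\delta)/2)$ for some $c>0$ and some vector $\delta$. Hence $|\psi(s,t)|\le\exp(-c's^2+c''|t|^2)$ for $|s|\le\pi$, with $c'>0$.

By dominated convergence, the factor $\psi^b$ in the integral tends in $L^1(ds)$ to
$$\exp\big(-s^2\,\mathrm{Var}(S_1)/2\big)\,\exp\big(-t^{\mathsf T}\mathrm{Cov}(D_1)\,t/2\big).$$
Divide by the same identity at $t=0$, whose value stays bounded away from zero. The conditional characteristic functions converge as required. ∎

## Appendix B: Proof of Propositions

### A. Proof of Proposition 1

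The coordinates of $Z^n$ are independent, and $Z^n$ is independent of $(\mu,\mu_1,B^k)$. Thus
$$\sum_iI(Z_i;A,B^k)\le I(Z^n;A,B^k)\le H(M_1)\le nR_1.\tag{13}$$
The variables $B,B_1,\dots,B_k$ are exchangeable given $(A,Z^n)$. By the chain rule, some $l\in\{0,\dots,k-1\}$ therefore satisfies
$$\sum_iI(Z_i;B|A,B^l)\le nR_1/k.$$

Let $\sigma=\mathbb E[Z^n|A,B^l]$ and $\sigma'=\mathbb E[Z^n|A,B,B^l]$. All their coordinates have mean $p$. Using $d(x\|y)\ge(\sqrt x-\sqrt y)^2$ and Cauchy–Schwarz,
$$\mathbb E\|\sigma'-\sigma\|_1\le\Big(\sum_i\mathbb E\,d(\sigma_i'\|\sigma_i)\Big)^{1/2}\Big(\sum_i\mathbb E\big(\sqrt{\sigma_i'}+\sqrt{\sigma_i}\big)^2\Big)^{1/2}\le2n\sqrt{\frac{pR_1}k}\le\frac{2np}L.$$

Define $u_i=\sigma_i\mathbb 1\{\sigma_i\le Np\}$. If $\sigma_i>Np$, then
$$d(\sigma_i\|p)\ge\sigma_i\ln(\sigma_i/p)-\sigma_i\ge\sigma_i(\ln N-1).$$
By (13), $\sum_i\mathbb E\,d(\sigma_i\|p)\le nR_1$. Hence $\mathbb E\|\sigma-u\|_1\le nR_1/(\ln N-1)$. Finally, $\nu-a=\mathbb E[\sigma'-u|\Gamma]$, and Jensen's inequality gives the claim. ∎

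### B. Proof of Proposition 2

Condition on $\Gamma$. The variable $\bar u_i$ has mean $a_i$ and variance at most $a_iNp/t_s\le a_ix_s/L^4$. The function $\chi_s$ is 1-Lipschitz. We bound the conditional mean of $|\chi_s(\bar u_i)-\chi_s(a_i)|$ in three cases.

- If $s=0$, it is at most $\sqrt{a_ip}/L^2\le(a_i+p)/L^2$.
- If $s\ge1$ and $a_i\ge x_s/4$, it is at most $\sqrt{a_ix_s}/L^2\le2a_i/L^2$.
- If $s\ge1$ and $a_i<x_s/4$, then $\chi_s(a_i)=0$ and $\chi_s(x)\le(x-x_s/2)_+\le(x-a_i)^2/x_s$. The mean is thus at most $a_i/L^4$.

In every case it is at most $(2a_i+p)/L^2$. Since $\mathbb Ea_i\le p$, the bound for $U_s$ follows. The bound for $V_s$ is identical. The last claim follows from $\chi_s(x)^2\le x_sx$ and $\mathbb E\bar v_i\le p$. ∎

### C. Proof of Proposition 3

For $m=1$, use the Körner–Marton theorem and $h(p)\le p\ln(e/p)$. Assume now that $m\ge2$, and put $\lambda'=(m-1)p$.

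**Analysis of one block.** Let $S$ be the number of ones in $m$ letters of $Z$, and let $V=S\bmod2$. Draw an independent $G\sim\mathrm{Ber}(1-100\lambda)$. Give every position in the block the output $F=GV$.

The probability $\xi$ that $m-1$ letters have odd parity lies in $[(1-\lambda)\lambda',\lambda']$. The miss and false-alarm probabilities of one position are
$$\alpha=1-(1-100\lambda)(1-\xi)\in[100\lambda,101\lambda],\qquad\beta=(1-100\lambda)\xi\in[0.89\lambda',\lambda'].$$
The centered counts of misses and false alarms form the zero-mean vector
$$D=\big(S(1-F-\alpha),\ (m-S)(F-\beta)\big).$$

Let $\hat D$ be the same expression with $V$ in place of $S$, and put $E=D-\hat D$. Each coordinate of $E$ has absolute value at most $S-V$. Since $(S-V)^2\le2S(S-1)$, each has second moment at most $2\lambda\lambda'$.

Next, $\mathrm{Cov}(V,S)=\lambda(1-p)(1-2\xi)$, while $V$ and $S$ have variances at most $\lambda$. Their correlation coefficient is therefore at least $1/2$. Let $D'$ be the centered version of
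$$E-\frac{\mathrm{Cov}(E,S)}{\mathrm{Cov}(V,S)}\,V.$$
Then $\mathrm{Cov}(D',S)=0$, and $\phi=D-D'$ is a zero-mean function of $(V,G)$.

Each coordinate of $D'$ has at most three times the standard deviation of the corresponding coordinate of $E$. So $\operatorname{tr}\mathrm{Cov}\,D'\le36\lambda\lambda'$. The matrix
$$\Sigma=\mathrm{diag}\big(\lambda\alpha(1-\alpha),\ m(1-p)\beta(1-\beta)\big)$$
has diagonal entries at least $89\lambda^2$ and $\lambda'$, respectively. Both exceed $36\lambda\lambda'$, so $\Sigma-\mathrm{Cov}\,D'$ is positive definite.

**The code.** The parties apply a common uniform permutation to the positions. They divide the permuted positions into $b$ blocks of length $m$ and a reserve of size $r=n^{3/4}+O(m)$. Each encoder sends its reserve bits and a Körner–Marton encoding of its $b$ block parities. The rate is at most $h(\lambda)/m\le p\ln(e/\lambda)$, up to an arbitrarily small excess.

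Charles adds the two messages. He learns $Z$ on the reserve and, with probability tending to one, all the parities $V_j$. We may assume he decodes correctly, at a vanishing cost in total variation. On the blocks he uses the rule above.

Let $w'$ be the number of ones of $Z$ on the reserve. Charles draws $\Xi\sim\mathcal N\big(0,\,b(\Sigma-\mathrm{Cov}\,D')\big)$. On the reserve he creates numbers of misses and false alarms equal to
$$\Big\lfloor\big(\alpha w',\ \beta(r-w')\big)-\sum_j\phi_j+\Xi\Big\rfloor.$$
For fixed $p$ and $m$, the first term has order $n^{3/4}$ and the corrections have order $\sqrt n$. The choice is thus feasible with probability tending to one. If it is not, he outputs zeros on the reserve. Finally he undoes the permutation.

**Analysis of total variation.** Let $|Z|$ be the weight of $Z^n$. When the choice is feasible, the total numbers of misses and false alarms are
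$$\Big\lfloor\big(\alpha|Z|,\ \beta(n-|Z|)\big)+\sum_jD_j'+\Xi\Big\rfloor.\tag{14}$$
Condition on $w'$ and on $w=\sum_jS_j$, with $|w-b\lambda|\le c\sqrt b$ for a fixed $c$. By Lemma 2, $b^{-1/2}\sum_jD_j'$ converges in law to $\mathcal N(0,\mathrm{Cov}\,D')$.

Adding the independent nondegenerate Gaussian $b^{-1/2}\Xi$ makes the densities converge pointwise to that of $\mathcal N(0,\Sigma)$. By Scheffé's lemma, they converge in total variation. The de Moivre–Laplace local limit theorem then shows that the conditional law of (14) is within $o(1)$ in total variation of
$$\mathrm{Bin}(|Z|,\alpha)\otimes\mathrm{Bin}(n-|Z|,\beta).$$
This holds along every sequence of admissible $(w,w')$, and hence uniformly over them. Letting $c\to\infty$, we find that the law of the joint type of $(Z^n,F^n)$ approaches its law under the memoryless channel.

Both laws of $(Z^n,F^n)$ are invariant under permutations. Their total variation distance thus equals that of their joint types, and it vanishes. Since $F^n$ depends on the sources only through $Z^n$, the same holds for $(X_1^n,X_2^n,F^n)$. ∎

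## References

[1] T. A. Atif, A. Padakandla, and S. S. Pradhan, "Synthesizing correlated randomness using algebraic structured codes," arXiv:2103.07339, 2021.

[2] T. A. Atif, A. Padakandla, and S. S. Pradhan, "Source coding for synthesizing correlated randomness," *IEEE Trans. Inf. Theory*, vol. 69, no. 1, 2023; arXiv:2004.03651.

[3] G. R. Kurri, V. Ramachandran, S. R. B. Pillai, and V. M. Prabhakaran, "Multiple access channel simulation," *IEEE Trans. Inf. Theory*, vol. 68, 2022; arXiv:2102.12035.

[4] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, no. 2, 1979.

[5] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, no. 2, 1975.

[6] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[7] I. Bernard and A. Padakandla, "Efficient one-shot simulation of network instruments and multi-party purity distillation," arXiv:2611.09641, 2026.

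[8] L. Babai and P. G. Kimmel, "Randomized simultaneous messages: Solution of a problem of Yao in communication complexity," in *Proc. CCC*, 1997.

[9] I. Newman and M. Szegedy, "Public vs. private coin flips in one round communication games," in *Proc. STOC*, 1996.

[10] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[11] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[12] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *Proc. AISTATS*, 2016.

[13] E. Kushilevitz, R. Ostrovsky, and Y. Rabani, "Efficient search for approximate nearest neighbor in high dimensional spaces," *SIAM J. Comput.*, vol. 30, no. 2, 2000.

[14] J. Zhao and C. T. Li, "Rejection-sampled linear codes for lossy compression and channel simulation," arXiv:2506.09239, 2025.

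[15] L. Holst, "Two conditional limit theorems with applications," *Ann. Statist.*, vol. 7, no. 3, 1979.

[16] B. Barak, M. Braverman, X. Chen, and A. Rao, "How to compress interactive communication," *SIAM J. Comput.*, vol. 42, no. 3, 2013.
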